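\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\Hn}{\mathcal{H}^{\neg}}
\newcommand{\Pg}{\mathsf{P}}
\newcommand{\St}{\mathfrak{A}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\und}{\mathsf{undef}}
\newcommand{\CET}{\mathrm{CET}}
\newcommand{\fmodels}{\models_{\mathrm{full}}}
\newcommand{\at}[1]{\langle #1\rangle}

\title{Extensional Higher-Order Logic Programming with Negation:\\
a Proof Procedure Complete for General Three-Valued Models}
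\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charalambidis, Handjopoulos, Rondogiannis and Wadge gave a complete proof
procedure for extensional higher-order logic programs without negation. We give
a sound and complete procedure for finite programs of any order with
unrestricted negation. The semantics is the three-valued completion of the
program. Types denote all Fitting-monotonic functions, and predicate quantifiers
are read in the manner of Henkin's general models. For each goal the procedure
computes an increasing sequence of program-free formulas, and every correct
answer is covered by one of them. If predicate quantifiers must instead range
over whole domains, completeness is retained for positive programs and goals,
even with universal quantifiers. For unrestricted programs it can then be
achieved exactly when the quantified predicate types do not involve individuals.
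\end{abstract}

\section{Introduction}

The theory of first-order logic programming has two basic completeness theorems.
For programs without negation, SLD-resolution finds every correct answer. For
programs with negation, Kunen~\cite{Kun87} showed that the three-valued
consequences of the completion are obtained by finitely many unfoldings, and
constructive negation computes them~\cite{Stu91}.

The first theorem has a higher-order counterpart. Building on the work of
Wadge~\cite{Wad91}, Charalambidis, Handjopoulos, Rondogiannis and
Wadge~\cite{CHRW} introduced a language $\Hp$ in which predicates denote sets
and can be passed as arguments. Their main result is a complete proof procedure
for $\Hp$, which also answers queries about unknown predicates. Ong and
Wagner~\cite{OW19} later proved refutational completeness under the standard
semantics of higher-order logic, in the presence of a background theory.

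In both results, clause bodies are existential and use program predicates only
positively. This excludes a definition as simple as that of inclusion:
\[
\begin{array}{l}
\mbox{\tt subset(P,Q):-not nonsubset(P,Q).}\\
\mbox{\tt nonsubset(P,Q):-P(X),not Q(X).}
\end{array}
\]
Given the facts {\tt vowel(a)} and {\tt vowel(e)}, the query
{\tt ?-subset(R,vowel)} should report that {\tt R} has no members other than
{\tt a} and {\tt e}. Negation was proposed as future work in~\cite{CHRW}.
Charalambidis and Rondogiannis~\cite{CR14} then added constructive negation to
the language and proved their procedure sound. To our knowledge, no procedure
for the extended language has been proved complete.

\medskip\noindent{\bf Contributions:}
We study $\Hn$, the extension of $\Hp$ with unrestricted negation. A finite
program is read as a system of equations, its \emph{completion}, over the
three-valued domains of Charalambidis, Rondogiannis and
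Symeonidou~\cite{CRS18}. In a \emph{general} model, a predicate quantifier
ranges over a set that contains at least the values of prescribed expressions,
called templates. In a \emph{full} model it ranges over the whole domain. In
both cases, function spaces contain all monotonic functions and the free
variables of a goal may take any value.

Our main contribution is a procedure that is sound and complete for general
models (Theorems~\ref{sound} and~\ref{complete}). It places no restriction on
order, recursion, negation or the selection of subgoals. Completeness covers
both success and failure. It applies to answer substitutions, and also to
answers given by arbitrary sets of program-free constraints on variables of any
order. In particular, Kunen's finite unfolding theorem holds at every order.

Our second contribution relates this to the known results. For positive programs
and goals, our consequences are exactly the classical ones
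(Theorem~\ref{positive}). The procedure therefore covers every correct answer,
in the sense of~\cite{CHRW}, of a finite program of $\Hp$. For background
theories given by first-order axioms, it also extends completeness under the
standard semantics to bodies with universal quantifiers of all types.

Finally, we determine which predicate quantifiers can be given their full range
in unrestricted programs (Theorem~\ref{full}). If the quantified predicate types
do not involve individuals, then the procedure, with suitable templates, is
complete for full models. This includes all programs and goals that quantify
only over individuals. For any other type, no effective procedure is sound and
complete for full models.

Section~\ref{overview} explains the idea of the proof.
Sections~\ref{syntax}--\ref{minimum} define the language and its models, and
Section~\ref{procedure} contains the procedure and the main theorem.
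Section~\ref{comparison} treats positive programs and full models, with proofs
in the appendices. Sections~\ref{related} and~\ref{future} discuss earlier work
and open questions.

\section{The Main Ideas: an Intuitive Overview}\label{overview}

The completeness proof for $\Hp$ rests on continuity: a successful call inspects
only finitely many facts about its arguments. The predicate {\tt subset} does
not have this property. Continuity also fails for first-order programs with
negation, but there one can pass to a saturated structure, over which the
fixed-point iteration stops after $\omega$ steps (see~\cite{Doe94}). At higher
orders this remedy is not available.

\begin{example}\label{wf}
The following clause says that no infinite $R$-chain descends from $X$:
\[
\mathsf{wf}\leftarrow\lambda R.\lambda X.\,
\forall Y\,(\neg(R\,Y\,X)\vee\mathsf{wf}\,R\,Y).
\]
If $R$ is a well-order and $d$ has rank $\alpha$, then $\mathsf{wf}\,R\,d$ first
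becomes true at stage $\alpha+1$. Hence the iteration takes uncountably many
steps over \emph{every} infinite structure.
\end{example}

We therefore bound the iteration from above without trying to shorten it.
Suppose that no finite unfolding establishes a goal. Treating predicates as
abstract first-order objects, we use compactness to obtain an infinite sequence
of interpretations $Z_0,Z_1,\ldots$ with two properties. The goal is not true in
$Z_0$, and $Z_k$ contains all the information that one application of the
program extracts from $Z_{k+1}$. An interpretation that lies below all the $Z_k$
then stays below all of them when the program is applied. So the whole
transfinite iteration lies below $Z_0$, and the goal is not true in its limit.

The difficulty is that the $Z_k$ live in a structure that lacks most functions,
whereas the iteration takes place in the true function spaces. We give ``below''
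a meaning across the two structures by a logical relation. We then show that
every abstract predicate has a true counterpart that is both below and above it.
These counterparts supply the values of the goal's free variables.

\section{The Higher-Order Language $\Hn$: Syntax}\label{syntax}

Fix a countable, effectively given first-order signature $\Sigma$. It consists
of individual constants, function symbols and built-in relation symbols,
including equality $\approx$.

\begin{definition}
\emph{Argument types} $\rho$ and \emph{predicate types} $\pi$ are given by
\[
\rho::=\iota\mid\pi,\qquad \pi::=o\mid\rho\to\pi .
\]
There are countably many variables of each argument type and predicate constants
of each predicate type. For each $\pi$ there is also a \emph{predicate
quantifier} $\exists_\pi$ of type $(\pi\to o)\to o$. Predicate constants and
predicate quantifiers are together called \emph{defined constants}.
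\end{definition}

We use $X,Y$ for individual variables, $R$ for predicate variables, $V$ for
either kind, $p$ for predicate constants and $c$ for defined constants. A bar
denotes a tuple.

\begin{definition}
\emph{Expressions} are formed by the following rules. Those of type $o$ are
called \emph{formulas}.
\begin{enumerate}
\item The $\Sigma$-terms are the expressions of type $\iota$. Predicate
variables and defined constants are expressions of their types.
\item The constants $\mathsf{true},\mathsf{false},\und$ and the atomic
$\Sigma$-formulas are formulas. If $A,A'$ are formulas, so are $\neg A$,
$A\wedge A'$, $A\vee A'$ and $\exists X\,A$.
\item If $E:\rho\to\pi$ and $E':\rho$, then $E\,E':\pi$. If $V:\rho$ and
$E:\pi$, then $\lambda V.E:\rho\to\pi$.
\end{enumerate}
An expression is \emph{elementary} if it contains no defined constant.
\end{definition}

We write $\exists R\,A$ for $\exists_\pi(\lambda R.A)$ and $\forall V A$ for
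$\neg\exists V\neg A$. At each predicate type, $\bot$ is $\lambda\bar V.\und$
and $\top$ is $\lambda\bar V.\mathsf{true}$. At higher types, $E\vee E'$
abbreviates $\lambda\bar V.(E\,\bar V\vee E'\,\bar V)$, and likewise for
$\wedge$. The language $\Hp$ is the fragment without $\neg$ and $\und$ in which
$\approx$ is the only built-in relation and $\exists_\pi$ is used only as a
binder. Substitutions preserve types and avoid capture.

\begin{definition}
A \emph{program} $\Pg$ is a finite set of clauses $p\leftarrow E$, where $E$ is
closed and has the type of $p$. We write $E_p$ for the disjunction of the bodies
of the clauses for $p$, or $\lambda\bar V.\mathsf{false}$ if there are none. A
\emph{goal} is any formula.
\end{definition}

\begin{definition}
A \emph{choice of templates} is a computable family of expressions
$B_{\pi,j}:\pi$, for all $\pi$ and $j\geq0$, without free predicate variables
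and with $B_{\pi,0}=\bot$ and $B_{\pi,1}=\top$.
\end{definition}

Templates are the candidate witnesses for predicate quantifiers, an idea taken
from~\cite{CHRW}. One choice lists, after $\bot$ and $\top$, descriptions of
finite relations such as $\lambda X.(X\approx Y_1\vee X\approx Y_2)$. Another
lists \emph{all} expressions without free predicate variables, including those
that contain defined constants. We fix a program $\Pg$ and an arbitrary choice
of templates.

\section{The Semantics of $\Hn$}\label{semantics}

\subsection{The Semantics of Types}

The truth values are $\vt,\vf,\vu$. Maxima and minima refer to the \emph{truth
order} $\vf<\vu<\vt$. Monotonicity and least upper bounds refer to the
\emph{information order} (or Fitting order) $\preceq$, defined next.

\begin{definition}[\cite{CRS18}]
Let $\St$ be a $\Sigma$-structure with nonempty domain $D$, in which $\approx$
is identity.
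\begin{itemize}
\item $\sem\iota=D$, and $\preceq$ is equality.
\item $\sem o=\{\vt,\vf,\vu\}$, and $a\preceq b$ iff $a=\vu$ or $a=b$.
\item $\sem{\rho\to\pi}$ is the set of all monotonic functions from $\sem\rho$
to $\sem\pi$, ordered pointwise.
\end{itemize}
\end{definition}

Each $\sem\pi$ has a least element $\bot$, and its chains have pointwise least
upper bounds. We also need \emph{compatibility}, written $z\uparrow z'$. At type
$\iota$ it is equality, and at type $o$ it means $\{z,z'\}\neq\{\vt,\vf\}$. At
higher types it means that $z\,\bar w\uparrow z'\,\bar w$ for all full tuples of
arguments $\bar w$. Relations are extended to tuples componentwise.

\begin{lemma}\label{compat}
If $y\in\sem{\rho_1\to\cdots\to\rho_n\to o}$ and $\bar z\uparrow\bar z'$, then
$y\,\bar z\uparrow y\,\bar z'$.
\end{lemma}
\begin{proof}
Two compatible elements have a pointwise least upper bound, which is again
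monotonic. So $\bar z$ and $\bar z'$ have a common upper bound $\bar w$, and
both values lie below $y\,\bar w$.
\end{proof}

\subsection{The Semantics of Expressions}

\begin{definition}
An \emph{interpretation} $I$ over $\St$ assigns an element of $\sem\pi$ to each
defined constant of type $\pi$. A \emph{state} $s$ assigns an element of
$\sem\rho$ to each variable of type $\rho$. Both are ordered pointwise. The
value $\sem E_s(I)$ is defined as follows.
\begin{enumerate}
\item Variables and defined constants are evaluated by $s$ and $I$. Terms and
atomic $\Sigma$-formulas have their classical values in $\St$. The constants
$\mathsf{true},\mathsf{false},\und$ denote $\vt,\vf,\vu$.
\item Negation exchanges $\vt$ and $\vf$ and fixes $\vu$. Conjunction is minimum,
disjunction is maximum, and
$\sem{\exists X A}_s(I)=\max_{d\in D}\sem A_{s[d/X]}(I)$.
\item Application is function application, and $\sem{\lambda V.E}_s(I)$ is the
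function $x\mapsto\sem E_{s[x/V]}(I)$.
\end{enumerate}
We omit $s$ for closed expressions and $I$ for elementary ones.
\end{definition}

Negation is monotonic, and so are maximum and minimum over any fixed nonempty
index set. A structural induction therefore shows simultaneously that
$\sem E_s(I)$ belongs to the domain of its type and is monotonic in $s$ and $I$.
The usual substitution lemma holds, so $\beta$-reduction preserves values.

For nonempty $Q\subseteq\sem\pi$, define $\ex_Q\in\sem{(\pi\to o)\to o}$ by
$\ex_Q(F)=\max_{x\in Q}F(x)$. Let $W_\pi(I)$ be the set of the values
$\sem{B_{\pi,j}}_s(I)$, for all $j$ and $s$.

\begin{definition}
An interpretation $I$ is a \emph{general model} (of the completion) of $\Pg$ if
\begin{enumerate}
\item $I(p)=\sem{E_p}(I)$ for every predicate constant $p$, and
\item for every $\pi$, $I(\exists_\pi)=\ex_Q$ for some $Q$ with
$W_\pi(I)\subseteq Q\subseteq\sem\pi$.
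\end{enumerate}
It is a \emph{full model} if $Q=\sem\pi$ can be taken for every $\pi$.
\end{definition}

In a full model, expressions are evaluated exactly as in~\cite{CRS18}. When all
expressions without free predicate variables are templates, the second condition
is a comprehension requirement in the style of Henkin~\cite{Hen50}.

\begin{definition}
Let $\Gamma$ be a set of elementary formulas. We write $\Pg,\Gamma\models A$ if
$\sem A_s(I)=\vt$ for every structure, every general model $I$ of $\Pg$ over it,
and every state $s$ that gives all members of $\Gamma$ the value $\vt$. We write
$\fmodels$ when only full models are considered. For elementary $A$ we write
$\Gamma\models A$ for the same condition with $I$ omitted.
\end{definition}

The set $\Gamma$ may share free variables of any type with $A$. It may also
contain a first-order background theory. The usual one is Clark's equality
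theory $\CET$~\cite{Cla78}. It says that function symbols are injective, that
distinct function symbols and constants have disjoint ranges, and that no term
equals one of its proper subterms.

\section{Minimum Model Semantics}\label{minimum}

We treat predicate quantifiers as if they too were defined by clauses. The
following observation makes this possible.

\begin{lemma}\label{range}
If $\bot\in Q\subseteq Q'\subseteq\sem\pi$, then $\ex_Q\preceq\ex_{Q'}$.
\end{lemma}
\begin{proof}
We have $\ex_Q(F)=\vt$ iff $F(x)=\vt$ for some $x\in Q$. Since $F$ is monotonic
and $\bot\in Q$, we have $\ex_Q(F)=\vf$ iff $F(\bot)=\vf$. The same holds for
$Q'$.
\end{proof}

For every defined constant $c$ and $m\geq0$, define a closed expression
$E_{c,m}$ by
\[
E_{p,m}=E_p,\qquad
E_{\exists_\pi,m}=\lambda F.\bigvee_{j\leq m}\exists\bar X_j\,(F\,B_{\pi,j}),
\]
where $\bar X_j$ lists the free variables of $B_{\pi,j}$. The second expression
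denotes $\ex_Q$, with $Q$ the set of values of the first $m+1$ templates. By
Lemma~\ref{range},
\begin{equation}\label{inc}
\sem{E_{c,m}}(I)\preceq\sem{E_{c,m+1}}(I).
\end{equation}
We can thus define a monotonic operator, extending that of
Fitting~\cite{Fit85}, by
\[
\Psi(I)(c)=\bigsqcup_{m}\sem{E_{c,m}}(I).
\]
The proof of Lemma~\ref{range} shows that
$\Psi(I)(\exists_\pi)=\ex_{W_\pi(I)}$. Let $M_\St$ be the least fixed point of
$\Psi$ over $\St$. It is reached by transfinite iteration from the least
interpretation, with least upper bounds taken at limit stages.

\begin{theorem}\label{least}
$M_\St$ is the least general model of $\Pg$ over $\St$.
\end{theorem}
\begin{proof}
A fixed point $I$ of $\Psi$ is a general model, with $Q=W_\pi(I)$. Conversely,
every general model $I$ satisfies $\Psi(I)\preceq I$ by Lemma~\ref{range}, so it
lies above every stage of the iteration.
\end{proof}

\begin{definition}
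The \emph{$n$-th unfolding} $E^n$ of an expression $E$ is the elementary
expression obtained by replacing each defined constant $c$ by $c^n$, where
\[
c^0=\bot,\qquad c^{n+1}=(E_{c,n})^n .
\]
For a substitution $\theta$ we put $\theta^n(V)=\theta(V)^n$.
\end{definition}

Let $I_n$ be the interpretation $c\mapsto\sem{c^n}$. By the substitution lemma,
\begin{equation}\label{stages}
\sem{E^n}_s=\sem E_s(I_n),\qquad I_{n+1}(c)=\sem{E_{c,n}}(I_n).
\end{equation}

\begin{lemma}\label{approx}
For every general model $I$, we have
$\sem{E^n}_s\preceq\sem{E^{n+1}}_s\preceq\sem E_s(I)$.
\end{lemma}
\begin{proof}
$I_0$ is the least interpretation. If $I_n\preceq I_{n+1}$, then
$I_{n+1}\preceq I_{n+2}$ by \eqref{inc}, \eqref{stages} and monotonicity. If
$I_n\preceq I$, then $I_{n+1}\preceq\Psi(I_n)\preceq\Psi(I)\preceq I$. The lemma
follows by induction and \eqref{stages}.
\end{proof}

\section{Proof Procedure}\label{procedure}

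\subsection{Derivations and Answers}

The procedure works top-down by iterative deepening. During a derivation, every
occurrence of a defined constant carries a counter, written as a subscript.

\begin{definition}
A \emph{derivation step} has one of the following forms, where $\bar E$ may be
empty.
\begin{enumerate}
\item $c_{k+1}\,\bar E\to E_{c,k}\,\bar E$, where the defined constants of
$E_{c,k}$ receive the counter $k$.
\item $c_0\,\bar E\to\bot\,\bar E$.
\item $(\lambda V.E)\,E'\,\bar E\to E\{V/E'\}\,\bar E$.
\item A step in an operand of $\neg,\wedge,\vee$, in the body of $\exists X$ or
$\lambda V$, or in an argument of an expression $R\,\bar E$ headed by a
variable.
\end{enumerate}
A \emph{derivation of depth $n$} for a goal $A$ starts from $A$ with all
counters equal to $n$ and continues as long as a step is possible.
\end{definition}

\begin{lemma}\label{terminate}
Every derivation of depth $n$ for $A$ is finite and ends in the $\beta$-normal
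form of $A^n$, whichever steps are selected.
\end{lemma}
\begin{proof}
For an expression $G$ with counters, let $G^*$ result from replacing each $c_k$
by $c^k$. Initially $G^*=A^n$. A use of rule 1 or 2, at any position, leaves
$G^*$ unchanged, and a use of rule 3 performs one $\beta$-reduction on $G^*$.
Simply typed $\beta$-reduction is strongly normalizing and
confluent~\cite{GLT89}, so rule 3 is used finitely often. Rules 1 and 2 replace
one counter by finitely many smaller ones, so they cannot be used forever on
their own.

An expression that admits no step is elementary and $\beta$-normal, by induction
on its structure. Hence the last expression $G$ equals $G^*$ and is the normal
form of $A^n$.
\end{proof}

\begin{definition}
The final formula $C_n$ of a derivation of depth $n$ for $A$ is the
\emph{$n$-th computed answer} for $A$. A \emph{correct answer} for $A$ is a pair
$(\theta,\Gamma)$, consisting of a substitution and a set of elementary
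formulas, such that $\Pg,\Gamma\models A\theta$.
\end{definition}

As in constraint logic programming, a computed answer stands for the states at
which it is true. By Lemma~\ref{approx}, these sets of states increase with $n$.

\begin{example}
For the query in the introduction, $C_2$ is
\[
\neg\exists X\,(R\,X\wedge\neg(X\approx\mathsf a\vee X\approx\mathsf e)).
\]
For the goal $\mathsf{wf}\,R\,X$ of Example~\ref{wf}, $C_2$ is
\[
\forall Y\,\bigl(\neg(R\,Y\,X)\vee\forall Y'\,(\neg(R\,Y'\,Y)\vee\und)\bigr).
\]
For two-valued $R$, this is true iff no chain of two steps descends from $X$.

Finally, consider $\exists R\,(R\,\mathsf a\wedge\neg(R\,\mathsf e))$, and
suppose that $\lambda X.(X\approx Y)$ is a template. For large $n$, the answer
$C_n$ has the disjunct
$\exists Y(\mathsf a\approx Y\wedge\neg(\mathsf e\approx Y))$, which follows
from $\CET$.
\end{example}

\subsection{Soundness}

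\begin{theorem}[Soundness]\label{sound}
Let $C_n$ be a computed answer for $A$. Then $\Pg,\{C_n\}\models A$. Moreover,
if $\Gamma\models C_n\theta^n$, then $(\theta,\Gamma)$ is a correct answer
for $A$.
\end{theorem}
\begin{proof}
By Lemma~\ref{terminate}, $C_n$ has the same value as $A^n$. So $C_n\theta^n$
has the same value as $A^n\theta^n=(A\theta)^n$. Apply Lemma~\ref{approx}.
\end{proof}

\subsection{First-Order Frames}

To prove completeness, we describe elementary expressions in many-sorted
first-order logic. First add a new variable $Z_{c,k}$, of the type of $c$, for
each defined constant $c$ and each $k\geq0$. These variables do not occur in
programs, goals, templates or $\Gamma$. Let $E\at k$ be the elementary
expression obtained from $E$ by replacing each $c$ by $Z_{c,k}$.

The first-order language $L$ has one sort for each argument type and uses our
variables as its own. It contains $\Sigma$ at sort $\iota$, constants
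$\vt,\vf,\vu$ of sort $o$, and an application symbol for each type $\rho\to\pi$,
written as juxtaposition. To each elementary expression $E$ we associate an
$L$-term $[E]$. If $E$ is a variable or a $\Sigma$-term, then $[E]=E$. Otherwise
$[E]$ is a new function symbol, reserved for $E$, applied to the free variables
of $E$. The pointwise definitions of $\preceq$ and $\uparrow$ are formulas
of~$L$.

\begin{definition}
A \emph{frame} is an $L$-structure $N$ that satisfies the universal closures of
the following first-order axioms.
\begin{itemize}
\item[(F1)] The sort $o$ consists of the three distinct elements $\vt,\vf,\vu$.
\item[(F2)] The terms $[E]$ obey the semantic clauses. That is, the truth
constants, atomic $\Sigma$-formulas and connectives follow their truth tables,
and
\[
\begin{array}{ll}
{[E\,E']}=[E]\,[E'],&
[\exists X A]=\vt\;\leftrightarrow\;\exists X\,([A]=\vt),\\[2pt]
{[\lambda V.E]}\,V=[E],\qquad&
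[\exists X A]=\vf\;\leftrightarrow\;\forall X\,([A]=\vf).
\end{array}
\]
\item[(F3)] If $\bar z\preceq\bar z'$, then $y\,\bar z\preceq y\,\bar z'$.
\item[(F4)] If $\bar z\uparrow\bar z'$, then $y\,\bar z\uparrow y\,\bar z'$.
\end{itemize}
In (F3) and (F4), $y$ has any predicate sort and $\bar z,\bar z'$ are full
tuples of arguments. We write $N_\rho$ for the sort $\rho$ of $N$, and $[E]_\nu$
for the value of $[E]$ under a valuation $\nu$.
\end{definition}

By Lemma~\ref{compat}, the domains $\sem\rho$ over any structure form a frame,
with $[E]_s=\sem E_s$. Conversely, let $N$ be any frame, and form the domains
$\sem\rho$ over its underlying $\Sigma$-structure. We define relations $\lhd$
and $\rhd$ between elements $x\in\sem\rho$ and $y\in N_\rho$. At type $\iota$
both are equality. At a predicate type, with $\bar x,\bar y$ ranging over full
tuples of arguments,
\[
\begin{array}{l}
x\lhd y\quad\mbox{iff}\quad x\,\bar x\preceq y\,\bar y
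 \mbox{ whenever }\bar x\lhd\bar y,\\[2pt]
x\rhd y\quad\mbox{iff}\quad x\,\bar x\succeq y\,\bar y
 \mbox{ whenever }\bar x\rhd\bar y.
\end{array}
\]
These are logical relations: at type $\rho\to\pi$, two elements are related iff
they take related arguments to related results. The following properties are
immediate at predicate types.
\begin{itemize}
\item[(R1)] If $x\lhd y$ and $y\preceq y'$, then $x\lhd y'$.
\item[(R2)] The set $\{x\mid x\lhd y\}$ contains $\bot$ and is closed under
least upper bounds of chains.
\item[(R3)] If $x\rhd y$ and $x\preceq x'$, then $x'\rhd y$. This also holds at
type $\iota$.
\end{itemize}

\begin{lemma}\label{fundamental}
Let $E$ be elementary. If $s(V)\lhd\nu(V)$ for all variables $V$, then
$\sem E_s\lhd[E]_\nu$. The same holds for $\rhd$.
\end{lemma}
\begin{proof}
We use induction on $E$. The argument is the same for both relations. Variables
are covered by the hypothesis. Terms, atomic $\Sigma$-formulas and truth
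constants have equal values on the two sides. The connectives are monotonic. For
$\exists X A$, both sides take a maximum over the same set of individuals, and
this operation is monotonic too. Application follows from the definition of the
relation. Finally, if $x\lhd y$, then the induction hypothesis and (F2) give
\[
\sem{\lambda V.E}_s\,x=\sem E_{s[x/V]}\;\lhd\;[E]_{\nu[y/V]}
=[\lambda V.E]_\nu\,y.\qedhere
\]
\end{proof}

The next lemma is a three-valued, monotonic analogue of Friedman's construction
of a partial homomorphism from the full type structure onto a Henkin
model~\cite{Fri75}.

\begin{lemma}[Extension Lemma]\label{extension}
For every $y\in N_\rho$ there is $\hat y\in\sem\rho$ such that $\hat y\lhd y$
and $\hat y\rhd y$.
\end{lemma}
\begin{proof}
We use induction on the size of $\rho$. At type $\iota$ take $\hat y=y$. Let
$\rho=\rho_1\to\cdots\to\rho_n\to o$, where $n\geq0$. We first show that, for
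$x\in\sem{\rho_i}$ and $z,z'\in N_{\rho_i}$:
\begin{itemize}
\item[(a)] if $x\rhd z$ and $x\lhd z'$, then $z\preceq z'$;
\item[(b)] if $x\rhd z$ and $x\rhd z'$, then $z\uparrow z'$.
\end{itemize}
Both claims are trivial if $\rho_i=\iota$. Otherwise let $\bar w$ be any full
tuple of arguments for $z$ in $N$. The induction hypothesis gives $\bar v$ with
$\bar v\lhd\bar w$ and $\bar v\rhd\bar w$. In case (a) we get
$z\,\bar w\preceq x\,\bar v\preceq z'\,\bar w$. In case (b), both $z\,\bar w$
and $z'\,\bar w$ lie below $x\,\bar v$, so they are compatible.

Now define
\[
\hat y\,\bar x=
\begin{cases}
\vt&\mbox{if $y\,\bar z=\vt$ for some $\bar z$ with $\bar x\rhd\bar z$},\\
\vf&\mbox{if $y\,\bar z=\vf$ for some $\bar z$ with $\bar x\rhd\bar z$},\\
\vu&\mbox{otherwise.}
\end{cases}
\]
The first two cases exclude each other by (b) and (F4). The function is
monotonic by (R3), and $\hat y\rhd y$ holds by construction.

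To prove $\hat y\lhd y$, suppose that $\bar x\lhd\bar z'$ and
$\hat y\,\bar x\neq\vu$. Choose $\bar z$ with $\bar x\rhd\bar z$ and
$y\,\bar z=\hat y\,\bar x$. Then $\bar z\preceq\bar z'$ by (a), and so
$\hat y\,\bar x\preceq y\,\bar z'$ by (F3).
\end{proof}

\subsection{Completeness}

Given $\Gamma$ and $A$, let $\Phi(\Gamma,A)$ consist of the frame axioms and the
$L$-formulas
\begin{align}
&[C]=\vt&&\mbox{for all }C\in\Gamma,\label{hyp}\\
&[E_{c,m}\at{k+1}]\preceq Z_{c,k}&&\mbox{for all $c$, $m$ and $k$},\label{chain}\\
&[A\at0]\neq\vt.\label{goal}
\end{align}
The free variables of these formulas are not quantified. The set is
\emph{satisfiable} if it holds in some frame under some valuation.

\begin{theorem}[Finite Unfolding]\label{unfolding}
For every program $\Pg$, goal $A$ and set $\Gamma$ of elementary formulas, the
following are equivalent.
\begin{enumerate}
\item $\Pg,\Gamma\models A$.
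\item $\sem A_s(M_\St)=\vt$ for every finite or countable $\St$ and every state
$s$ that makes $\Gamma$ true.
\item $\Phi(\Gamma,A)$ is unsatisfiable.
\item $\Gamma_0\models A^n$ for some $n$ and some finite
$\Gamma_0\subseteq\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{least} gives $1\Rightarrow2$, and Lemma~\ref{approx} gives
$4\Rightarrow1$.

\smallskip\noindent$2\Rightarrow3$.
Suppose that $\Phi(\Gamma,A)$ holds in $N$ under $\nu$. Since $L$ is countable,
we may take $N$ to be countable. Let $\St$ be its underlying $\Sigma$-structure,
and use Lemma~\ref{extension} to define the state $s(V)=\widehat{\nu(V)}$. For
$C\in\Gamma$, Lemma~\ref{fundamental} and \eqref{hyp} give
$\sem C_s\succeq[C]_\nu=\vt$. So $s$ makes $\Gamma$ true.

Call an interpretation $I$ over $\St$ \emph{dominated} if
$I(c)\lhd\nu(Z_{c,k})$ for all $c$ and $k$. For such an $I$, modify $s$ by
giving each $Z_{c,k}$ the value $I(c)$. Lemma~\ref{fundamental}, applied to the
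modified state, yields
\begin{equation}\label{dom}
\sem E_s(I)\lhd[E\at k]_\nu
\end{equation}
for every $k$ and every expression $E$ without the new variables. In particular,
by \eqref{chain},
\[
\sem{E_{c,m}}(I)\;\lhd\;[E_{c,m}\at{k+1}]_\nu\;\preceq\;\nu(Z_{c,k})
\qquad\mbox{for all }c,m,k.
\]
By (R1) and (R2), $\Psi(I)$ is dominated. By (R2), the least interpretation is
dominated, and so is the least upper bound of any chain of dominated
interpretations. Transfinite induction now shows that $M_\St$ is dominated. By
\eqref{dom} and \eqref{goal},
\[
\sem A_s(M_\St)\preceq[A\at0]_\nu\neq\vt .
\]
Hence $\sem A_s(M_\St)\neq\vt$, and statement 2 fails.

\smallskip\noindent$3\Rightarrow4$.
Suppose that statement 4 fails. By first-order compactness, it suffices to
satisfy an arbitrary finite subset of $\Phi(\Gamma,A)$. Such a subset contains
\eqref{hyp} only for $C$ in some finite $\Gamma_0$, and \eqref{chain} only for
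$m,k<r$, for some $r$. Put $n=2r$. Since $\Gamma_0\not\models A^n$, there are a
structure and a state $s$ at which $\Gamma_0$ is true and $A^n$ is not true.

Take the frame of the domains $\sem\rho$ over this structure. Let $\nu$ agree
with $s$, except that $\nu(Z_{c,k})=I_{n-k}(c)$ for all $c$ and all $k\leq r$.
The required formulas \eqref{hyp} hold. So does \eqref{goal}, because
$[A\at0]_\nu=\sem A_s(I_n)=\sem{A^n}_s$. For $m,k<r$ we have $m\leq n-k-1$, so
\eqref{inc} and \eqref{stages} give
\[
[E_{c,m}\at{k+1}]_\nu=\sem{E_{c,m}}(I_{n-k-1})
\preceq\sem{E_{c,n-k-1}}(I_{n-k-1})=I_{n-k}(c)=\nu(Z_{c,k}).
\]
Thus the required formulas \eqref{chain} hold as well.
\end{proof}

\begin{theorem}[Completeness]\label{complete}
Let $\Pg$ be a finite program of $\Hn$, and let $A$ be a goal with computed
answers $C_0,C_1,\ldots$. For every answer $(\theta,\Gamma)$ for $A$ that is
correct with respect to general models, there are $n$ and a finite
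$\Gamma_0\subseteq\Gamma$ such that
\[
\Gamma_0\models C_n\theta^n .
\]
If $\theta$ substitutes only elementary expressions, this reads
$\Gamma_0\models C_n\theta$.
\end{theorem}
\begin{proof}
Theorem~\ref{unfolding}, applied to $A\theta$, gives
$\Gamma_0\models(A\theta)^n$. The formula $(A\theta)^n=A^n\theta^n$ has the same
value as $C_n\theta^n$ by Lemma~\ref{terminate}.
\end{proof}

The sequence $C_0,C_1,\ldots$ depends on neither $\theta$ nor $\Gamma$, nor on
the order in which subgoals are selected.

\begin{corollary}\label{re}
Let $A$ be a goal with computed answers $C_n$.
\begin{enumerate}
\item (Finite failure.) $\Pg,\Gamma\models\neg A$ iff $\Gamma\models\neg C_n$
for some $n$.
\item If $\Gamma$ is recursively enumerable, so is the set of pairs $(\Pg,A)$
with $\Pg,\Gamma\models A$.
\end{enumerate}
\end{corollary}
\begin{proof}
The computed answers for $\neg A$ are the formulas $\neg C_n$, which gives the
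first statement. For the second, $\Phi(\Gamma,A)$ can be enumerated uniformly in
$\Pg$ and $A$, and first-order unsatisfiability is semi-decidable.
\end{proof}

Answers become first-order once the predicate variables of the goal are
instantiated. If $A\theta$ has no free predicate variables, then the normal form
of $C_n\theta^n$ is a first-order formula in which $\und$ may occur. Replace
$\und$ by $\mathsf{false}$ under an even number of negations and by
$\mathsf{true}$ under an odd number. The result is an ordinary $\Sigma$-formula
that is true at the same states, and it can be passed to a solver for the
background theory.

\section{A Comparison with Other Semantics}\label{comparison}

\subsection{Positive Programs}

An expression is \emph{positive} if it is built from terms, variables, predicate
constants, $\mathsf{true}$, $\mathsf{false}$ and possibly negated atomic
$\Sigma$-formulas, using $\wedge$, $\vee$, application, abstraction, and the
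quantifiers $\exists V$ and $\forall V$ of all types. A program is positive if
its bodies are. This fragment properly contains $\Hp$.

In the \emph{standard semantics}, $o$ denotes $\{\vt,\vf\}$, function types
denote all functions, and quantifiers range over whole domains. The
\emph{continuous semantics} of $\Hp$ uses only the functions that are continuous
in the truth order. In either semantics, a \emph{classical model} of $\Pg$ is an
interpretation $J$ of the predicate constants such that
$\sem{E_p}(J)\leq J(p)$ pointwise for all $p$. Clauses are thus read as
implications.

\begin{theorem}\label{positive}
Let $\Pg$ and $A$ be positive, and let $\Gamma$ be a set of first-order
$\Sigma$-sentences. The following are equivalent.
\begin{enumerate}
\item $\Pg,\Gamma\models A$.
\item $\Pg,\Gamma\fmodels A$.
\item Under the standard semantics, $A$ is true at every state in every
classical model of $\Pg$ over a model of $\Gamma$.
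\end{enumerate}
If $\Pg$ and $A$ belong to $\Hp$, the continuous semantics may be used in
statement 3.
\end{theorem}

The proof is in Appendix~\ref{app-positive}. Logical consequence in~\cite{CHRW}
is that of the continuous semantics~\cite[Section 5.3]{CHRW}, and the basic
substitutions used there as answers are positive and elementary.
Theorems~\ref{sound}, \ref{complete} and~\ref{positive} therefore give the
following.

\begin{corollary}
For a finite program and a goal of $\Hp$, a basic substitution $\theta$ is a
correct answer in the sense of~\cite{CHRW} iff $\emptyset\models C_n\theta$ for
some $n$.
\end{corollary}

\subsection{Full Models and Two-Valued Models}

For unrestricted programs, completeness for full models depends on the types of
the predicate quantifiers. In the negative statements below, $\Sigma$ consists
of equality, a constant $0$, a unary function symbol $\mathsf s$ and a ternary
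one.

\begin{theorem}\label{full}
\leavevmode
\begin{enumerate}
\item Suppose that, for every $\exists_\pi$ occurring in $\Pg$ or $A$, the type
$\pi$ does not contain $\iota$ and all closed elementary expressions of type
$\pi$ are templates. Then, for every set $\Gamma$ of elementary formulas,
$\Pg,\Gamma\fmodels A$ iff $\Pg,\Gamma\models A$.
\item Let $\pi$ be any predicate type that contains $\iota$. The set of closed
goals $\exists R\,A$, with $R:\pi$ and $A$ elementary, such that
$\emptyset,\CET\fmodels\exists R\,A$ is not recursively enumerable.
\end{enumerate}
\end{theorem}

The first statement does not restrict the types of predicate constants,
parameters or free variables. For instance, it applies to {\tt subset} and
$\mathsf{wf}$ with any choice of templates.

One might also try to read the completion in a two-valued semantics. Call $J$ a
\emph{solution} of $\Pg$ if $J(p)=\sem{E_p}(J)$ for all $p$. Neither the
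standard semantics nor the semantics of~\cite{CHRW} admits a complete procedure
under this reading.

\begin{proposition}\label{twovalued}
Neither of the following sets of pairs $(\Pg,A)$, with $A$ closed, is
recursively enumerable, even in the absence of predicate quantifiers:
\begin{enumerate}
\item the pairs without $\und$ such that $A$ is true in all standard solutions
of $\Pg$ over models of $\CET$;
\item the pairs in $\Hp$ such that $A$ is false in all continuous solutions of
$\Pg$ over models of $\CET$.
\end{enumerate}
\end{proposition}

Both results are proved in Appendix~\ref{app-full}.

\section{Related Work}\label{related}

\noindent{\bf First-order negation:}
The completion is due to Clark~\cite{Cla78} and its three-valued reading to
Fitting~\cite{Fit85}. Theorem~\ref{unfolding} is a higher-order form of Kunen's
theorem~\cite{Kun87}. Computing answers by unfolding completed definitions into
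constraints goes back to Sato and Motoyoshi~\cite{SM91} and to
Stuckey~\cite{Stu91}. Our procedure follows that plan. What is new is its
completeness at higher orders, with unknown and quantified predicates.

\medskip\noindent{\bf Higher-order proof procedures:}
The closest results are the completeness theorems of~\cite{CHRW,OW19} and the
soundness theorem of~\cite{CR14}. Our procedure differs from those, and we do
not decide whether that of~\cite{CR14} is complete. Ong and Wagner bound a
transfinite iteration by a logical relation, and Appendix~\ref{app-positive}
adapts their relation. Their completeness proof uses a weak form of continuity
of existential bodies. It also applies to a single background structure, such as
the integers. No such result is possible with universal quantifiers, which can
express nontermination over the integers.

Brown and Smolka~\cite{BS10} proved completeness and compactness, under the
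standard semantics, for two-valued type theory with quantification and equality
restricted to base types. Their fragment is the two-valued counterpart of our
elementary formulas. It cannot state recursive definitions of higher-order
predicates, and Proposition~\ref{twovalued} shows that adding these as equations
destroys completeness.

\medskip\noindent{\bf Higher-order negation:}
Our domains come from~\cite{CRS18}, where they are used to define a well-founded
semantics. Bogaerts et al.~\cite{BCC24} define stable, well-founded and
Kripke--Kleene semantics over different domains, in which predicates take only
two-valued arguments. Both papers concern distinguished Herbrand models. Our
results concern consequence over all structures that satisfy $\Gamma$. With
function symbols, truth in the well-founded Herbrand model is not recursively
enumerable even for first-order programs.

\section{Future Work}\label{future}

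We have not addressed efficiency. A practical implementation should interleave
unfolding with constraint solving, and should generate templates on demand, as
the implementation of~\cite{CHRW} does. It would also be useful to have solved
forms for answers that contain predicate variables. On the semantic side, one
can ask for a finite unfolding theorem over the domains of~\cite{BCC24}, where
$\beta$-reduction does not preserve values.

\begin{thebibliography}{CHRW13}

\bibitem[BCC+24]{BCC24}
B.~Bogaerts, A.~Charalambidis, G.~Chatziagapis, B.~Kostopoulos, S.~Pollaci and
P.~Rondogiannis. The stable model semantics for higher-order logic programming.
\emph{Theory and Practice of Logic Programming}, 2024. arXiv:2408.10563.

\bibitem[BS10]{BS10}
C.~E. Brown and G.~Smolka. Analytic tableaux for simple type theory and its
first-order fragment. \emph{Logical Methods in Computer Science}, 6(2), 2010.

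\bibitem[CHRW13]{CHRW}
A.~Charalambidis, K.~Handjopoulos, P.~Rondogiannis and W.~W. Wadge. Extensional
higher-order logic programming. \emph{ACM Transactions on Computational Logic},
14(3), 2013. Section numbers refer to arXiv:1106.3457.

\bibitem[Cla78]{Cla78}
K.~L. Clark. Negation as failure. In \emph{Logic and Data Bases}. Plenum, 1978.

\bibitem[CR14]{CR14}
A.~Charalambidis and P.~Rondogiannis. Constructive negation in extensional
higher-order logic programming. In \emph{Proc.\ KR}, 2014.

\bibitem[CRS18]{CRS18}
A.~Charalambidis, P.~Rondogiannis and I.~Symeonidou. Approximation fixpoint
theory and the well-founded semantics of higher-order logic programs.
\emph{Theory and Practice of Logic Programming}, 18(3--4), 2018.

\bibitem[Doe94]{Doe94}
K.~Doets. \emph{From Logic to Logic Programming}. MIT Press, 1994.

\bibitem[Fit85]{Fit85}
M.~Fitting. A Kripke--Kleene semantics for logic programs. \emph{Journal of
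Logic Programming}, 2(4), 1985.

\bibitem[Fri75]{Fri75}
H.~Friedman. Equality between functionals. In \emph{Logic Colloquium}, Lecture
Notes in Mathematics 453. Springer, 1975.

\bibitem[GLT89]{GLT89}
J.-Y. Girard, Y.~Lafont and P.~Taylor. \emph{Proofs and Types}. Cambridge
University Press, 1989.

\bibitem[Hen50]{Hen50}
L.~Henkin. Completeness in the theory of types. \emph{Journal of Symbolic
Logic}, 15(2), 1950.

\bibitem[Kun87]{Kun87}
K.~Kunen. Negation in logic programming. \emph{Journal of Logic Programming},
4(4), 1987.

\bibitem[Min67]{Min67}
M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[OW19]{OW19}
C.-H.~L. Ong and D.~Wagner. HoCHC: a refutationally complete and semantically
invariant system of higher-order logic modulo theories. In \emph{Proc.\ LICS},
2019. arXiv:1902.10396.

\bibitem[Plo77]{Plo77}
G.~D. Plotkin. LCF considered as a programming language. \emph{Theoretical
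Computer Science}, 5(3), 1977.

\bibitem[SM91]{SM91}
T.~Sato and F.~Motoyoshi. A complete top-down interpreter for first order
programs. In \emph{Proc.\ International Logic Programming Symposium}, 1991.

\bibitem[Stu91]{Stu91}
P.~J. Stuckey. Constructive negation for constraint logic programming. In
\emph{Proc.\ LICS}, 1991.

\bibitem[Wad91]{Wad91}
W.~W. Wadge. Higher-order Horn logic programming. In \emph{Proc.\ International
Logic Programming Symposium}, 1991.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{positive}}\label{app-positive}

Here ``two-valued'' refers to the standard semantics or, for $\Hp$, to the
continuous one. In both, predicate domains contain the constant functions and
are closed under arbitrary pointwise maxima.

We compare a two-valued and a three-valued interpretation over the same
structure, in either order. On the three-valued side we assume that each
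$\exists_\pi$ denotes some $\ex_Q$ with $\bot,\top\in Q$. Define a logical
relation $\sqsubseteq$ from the left side to the right side. At type $\iota$ it
is equality. At predicate types,
\[
x\sqsubseteq y\quad\mbox{iff}\quad
\mbox{$x\,\bar x=\vt$ and $\bar x\sqsubseteq\bar y$ imply $y\,\bar y=\vt$.}
\]
Let $\mathbf 0$ be the constantly false element on the two-valued side and
$\bot$ on the three-valued side. Then $\mathbf 0\sqsubseteq y$ and
$x\sqsubseteq\top$ for all $x$ and $y$.

\smallskip\noindent\emph{Claim.} If the values of all variables and predicate
constants are related, then so are the values of every positive expression.

We use structural induction. Variables, constants, application and abstraction
are treated as in Lemma~\ref{fundamental}. Possibly negated atomic
$\Sigma$-formulas have the same value on both sides. For $\wedge$, $\vee$ and
the individual quantifiers, the conditions for having the value $\vt$ are the
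classical ones on both sides, so the induction hypothesis applies directly.

If $\exists R\,A$ is true on the left with witness $x$, then it is true on the
right with witness $\top$, since $x\sqsubseteq\top$. If $\forall R\,A$ is true
on the left, then $A$ is true there at $\mathbf 0$. Since
$\mathbf 0\sqsubseteq y$, it is true on the right at every $y$. This proves the
claim.

\smallskip\noindent$1\Rightarrow2$. Every full model is a general model.

\smallskip\noindent$2\Rightarrow3$. Let $J$ be a classical model over a model of
$\Gamma$, and let $s$ be a two-valued state. Interpret every $\exists_\pi$ by
$\ex_{\sem\pi}$. Keeping these values fixed, iterate the monotonic operator that
sends $I$ to $p\mapsto\sem{E_p}(I)$, starting with all predicate constants equal
to $\bot$. The limit is a full model $M$.

Every stage $I$ satisfies $I(p)\sqsubseteq J(p)$ for all $p$. This is clear
initially and at limit stages. At successor stages it follows from
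$\sem{E_p}(I)\sqsubseteq\sem{E_p}(J)\leq J(p)$. Now let $s'$ agree with $s$ on
individual variables and give predicate variables the value $\mathbf 0$. By
statement 2, $\sem A_{s'}(M)=\vt$. By the claim, $\sem A_s(J)=\vt$.

\smallskip\noindent$3\Rightarrow1$. Let $I$ be a general model over a model of
$\Gamma$, and let $s$ be a state. Its quantifier ranges contain $\bot$ and
$\top$, since these are templates. Let $J(p)$ be the pointwise maximum of all
two-valued $x$ with $x\sqsubseteq I(p)$. Then $J(p)\sqsubseteq I(p)$. The claim
gives $\sem{E_p}(J)\sqsubseteq\sem{E_p}(I)=I(p)$, and hence
$\sem{E_p}(J)\leq J(p)$. So $J$ is a classical model.

Let $s'$ be the two-valued state that agrees with $s$ on individual variables
and gives predicate variables the value $\mathbf 0$. By statement 3,
$\sem A_{s'}(J)=\vt$. By the claim, $\sem A_s(I)=\vt$.\qed

\section{Proofs of Theorem~\ref{full} and Proposition~\ref{twovalued}}
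\label{app-full}

\begin{proof}[Proof of Theorem~\ref{full}, statement 1]
If $\pi$ does not contain $\iota$, then $\sem\pi$ is finite. We show that each
$x\in\sem\pi$ is the value of a closed elementary expression $\underline x$. The
argument is a variant of Plotkin's proof that finite elements are
definable~\cite{Plo77}, and proceeds by induction on the size of $\pi$.

For $\pi=o$ use the truth constants. Let $\pi=\pi_1\to\cdots\to\pi_n\to o$. For
$a\in\sem{\pi_i}$, let $K_a(V_i)$ be the conjunction of all formulas
$V_i\,\underline{b_1}\cdots\underline{b_l}$ with $a\,\bar b=\vt$ and all
formulas $\neg(V_i\,\underline{b_1}\cdots\underline{b_l})$ with
$a\,\bar b=\vf$. Put $K_{\bar a}=\bigwedge_iK_{a_i}(V_i)$. When $\bar V$ has the
value $\bar z$, the formula $K_{\bar a}$ is true iff $\bar a\preceq\bar z$, and
false iff $\bar a$ and $\bar z$ are incompatible. Define
\[
\underline x=\lambda\bar V.\Bigl(\bigvee_{x\,\bar a=\vt}K_{\bar a}\Bigr)\vee
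\Bigl(\und\wedge\bigwedge_{x\,\bar a=\vf}\neg K_{\bar a}\Bigr).
\]
We evaluate the body at $\bar z$.
\begin{itemize}
\item If $x\,\bar z=\vt$, the first part is true, because of $K_{\bar z}$.
\item If $x\,\bar z=\vf$, the first part is false by Lemma~\ref{compat}, and the
second is false because of $\neg K_{\bar z}$.
\item If $x\,\bar z=\vu$, then by monotonicity none of the displayed
$K_{\bar a}$ is true. So the first part is not true and the second is undefined.
\end{itemize}
In each case the value is $x\,\bar z$.

It follows that $M_\St(\exists_\pi)=\ex_{\sem\pi}$ for every $\exists_\pi$ in
$\Pg$ or $A$. Giving the remaining predicate quantifiers their full range
changes the value of neither $A$ nor any $E_p$, and it turns $M_\St$ into a full
model. So $\Pg,\Gamma\fmodels A$ implies statement 2 of
Theorem~\ref{unfolding}, and hence $\Pg,\Gamma\models A$. The converse holds
because full models are general models.
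\end{proof}

The negative results use one construction. The set of deterministic two-counter
machines that do not halt when started with empty counters is not recursively
enumerable~\cite{Min67}. Represent a configuration by applying the ternary
function symbol to three numerals, and let $\mathit{start}$ be the initial
configuration.

From a machine we compute formulas $\mathit{Step}(X,Y)$ and $\mathit{Halt}(X)$,
each a disjunction of existentially quantified conjunctions of equations, that
match configurations against the instructions. Suppose that $X$ denotes a
configuration in a model of $\CET$. By injectivity and disjointness,
$\mathit{Step}(X,Y)$ holds exactly when $Y$ denotes its successor, and
$\mathit{Halt}(X)$ holds exactly when it is halting. For $S:\iota\to o$ put
\[
\mathit{Inv}(S)=S\,\mathit{start}\wedge\forall X\Bigl(\neg(S\,X)\vee
\bigl(\neg\mathit{Halt}(X)\wedge
\forall Y(\neg\mathit{Step}(X,Y)\vee S\,Y)\bigr)\Bigr).
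\]
The following holds over every model of $\CET$.
\begin{itemize}
\item[($*$)] If the machine does not halt, then some two-valued $S$ makes
$\mathit{Inv}(S)$ true. If it halts, then no $S$ does, even a three-valued one.
\end{itemize}
In the first case, take the set of reachable configurations. In the second,
truth of $\mathit{Inv}(S)$ would imply, by induction along the run, that $S$ is
true of every reachable configuration and that none of them is halting.

\begin{proof}[Proof of Theorem~\ref{full}, statement 2]
For every argument type $\rho$ containing $\iota$, we construct an elementary
expression $e_\rho(X):\rho$ whose values at distinct individuals are
incompatible. If $\rho$ is a predicate type, we also construct an elementary
formula $h_\rho(R,X)$, with $R:\rho$, that \emph{represents} every
$U\subseteq D$. This means that some value of $R$ makes it true for $X\in U$ and
false for $X\notin U$. Only the displayed variables are free.

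Put $e_\iota(X)=X$. For $\rho=\rho_1\to\cdots\to\rho_n\to o$, choose $i$ such
that $\rho_i$ contains $\iota$, and write $e$ for $e_{\rho_i}$. Let
$h_\rho(R,X)$ be $R$ applied to $e(X)$ in position $i$, and to $0$ or $\bot$ in
the other positions. To represent $U$, give $R$ the value
\[
\bar z\;\mapsto\;
\begin{cases}
\vt&\mbox{if $e(d)\preceq z_i$ for some $d\in U$},\\
\vf&\mbox{if $e(d)\preceq z_i$ for some $d\in D\setminus U$},\\
\vu&\mbox{otherwise.}
\end{cases}
\]
This is well defined because incompatible elements have no common upper bound,
and it is monotonic.

Next, let $e_\rho(X)$ be $\lambda\bar V.(V_i\approx X)$ if $\rho_i=\iota$, and
$\lambda\bar V.h_{\rho_i}(V_i,X)$ otherwise. Let $d\neq d'$. The values
$e_\rho(d)$ and $e_\rho(d')$ return $\vt$ and $\vf$ when the $i$-th argument is
$d$ (in the first case) or represents $\{d\}$ (in the second). So they are
incompatible, which completes the construction.

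The Herbrand structure satisfies $\CET$ and carries a full model of the empty
program. By ($*$),
\[
\emptyset,\CET\fmodels\exists R\,\mathit{Inv}(\lambda X.h_\pi(R,X))
\]
therefore holds iff the machine does not halt.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{twovalued}]
For statement 1, take the clause
\[
p\leftarrow\lambda S.(\mathit{Inv}(S)\wedge\neg(p\,S)).
\]
If some $S$ makes $\mathit{Inv}(S)$ true, there is no two-valued solution.
Otherwise the constantly false predicate is a solution. By ($*$), the goal
$\mathsf{false}$ is true in all standard solutions over models of $\CET$ iff the
machine does not halt.

For statement 2, take the clause
\[
p\leftarrow\lambda S.\lambda T.\lambda X.\,S\,T\wedge\bigl(\mathit{Halt}(X)\vee
\exists Y(\mathit{Step}(X,Y)\wedge p\,S\,(\mathsf s\,T)\,Y)\bigr),
\]
where $T:\iota$, and the goal $p\,\top\,0\,\mathit{start}$. Continuous solutions
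exist, for example the least one over the Herbrand structure. If the machine
halts, then the goal is true in every solution, by backward induction along the
run.

Suppose that the machine does not halt and that the goal is true in some
continuous solution. By continuity, $p\,S\,0\,\mathit{start}$ is true for a
finite set $S$. Following the infinite run shows that $S$ contains the value of
every numeral. These values are distinct by $\CET$, a contradiction. So the goal
is false in all continuous solutions iff the machine does not halt.
\end{proof}

\end{document}
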